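# Limits of Smooth Coordination with Prescribed Behaviors for Minimum-Phase Nonlinear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract** Tang showed that smooth distributed controllers can make heterogeneous nonlinear agents follow an input-driven leader when the unmeasured zero dynamics are governed by a Hurwitz matrix. We ask whether this extends to input-to-state stable zero dynamics. The agents considered have the relative degree of the leader. The controllers are finite-dimensional, locally Lipschitz and affine in the leader's input, and they must keep all states bounded. First, we show that the extension fails, already for one exactly known planar agent: under every such controller, tracking or boundedness is lost for a Baire-generic pair of initial state and input. Then, we prove that a detectability condition restores solvability. For nondegenerate scalar zero dynamics coupled through the output, the two results meet at a critical input amplitude, which we compute in an example.

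## 1 Introduction

Leader-following control is usually studied for an autonomous leader. A leader with an input describes far more tasks, and it turns coordination into a cooperative form of model matching [2]. Tang [1] solved this problem for heterogeneous agents whose unmeasured states obey $\dot z_i=A_i^0z_i+f_i(x_i)$ with $A_i^0$ Hurwitz. Each controller runs an open-loop copy of this equation and uses it to cancel a nonlinearity $g_i(z_i,x_i)$. When the leader's input is available, the resulting laws are smooth. A Hurwitz matrix is still the standing assumption on unmeasured zero dynamics in recent work such as [3].

The natural nonlinear substitute for this assumption is input-to-state stability (ISS), and there are reasons to expect it to suffice. For an autonomous exosystem, Marconi, Praly and Isidori [4] constructed continuous semiglobal regulators under a weak minimum-phase condition. Inputs that destroy observability do occur [5], but in stabilization problems they can often be avoided by probing or by perturbing the feedback [6, 7]. The closest negative results known to us have other causes. Those of Mazenc, Praly and Dayawansa [8] come from fast growth at infinity. Those of Bin, Astolfi and Marconi [9] concern robustness to unstructured perturbations of the plant.

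We show that a driven leader creates an obstruction inside a compact region, even when the model is exact. A controller that tracks accurately hands control of the agent over to the leader's input. That input can then cancel all probing and hide an instability of the zero dynamics. For agents with the leader's relative degree and ISS zero dynamics, our contributions are as follows.

- We give a condition on a single agent that rules out every locally Lipschitz controller of the form used in [1] with bounded closed-loop states, whatever its order and whatever the graph (Theorem 1). Local and semiglobal designs are ruled out as well.
- We show that the Hurwitz matrix can be replaced by a detectability condition on the variational zero dynamics (Theorem 2). The controller is smooth and global, and the Lipschitz assumption on $g_i$ in [1] is not needed.
- For nondegenerate scalar zero dynamics coupled through the output, we determine the input amplitude at which solvability ends (Theorem 3).

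Section 2 states the problem. Section 3 proves the obstruction, and Section 4 gives the design and the threshold. Section 5 works out an example, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation and standard facts

Smooth means $C^\infty$, and letter subscripts such as those in $F_z$ and $g_{zy}$ denote partial derivatives. A set is *meager* if it is a countable union of nowhere dense sets. In a complete metric space, a meager set has empty interior. We use four standard facts.

**(F1)** Consider $\dot X=f_0(X)+f_1(X)\nu$ with $f_0,f_1$ locally Lipschitz and $\nu$ measurable, $|\nu|\le l$. Its flow maps send open sets to open sets. Suppose that a sequence of solutions stays in a closed ball, that the initial states converge, and that the inputs converge in $L^1_{\rm loc}$. Then the solutions converge locally uniformly to the solution for the limiting data.

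**(F2)** Suppose that $|f|\le\epsilon\le1$ on $[t,t+1]$ and that $f^{(k)}$ is $L$-Lipschitz there. Then $|f^{(j)}(t)|\le c_k(1+L)\epsilon^{1/(k+1)}$ for $0\le j\le k$. Indeed, the Taylor polynomial of degree $k$ is bounded by $(1+L)\epsilon$ on an interval of length $\epsilon^{1/(k+1)}$.

**(F3)** Suppose that a smooth control system has a controllable linearization at an equilibrium with constant input $\mu^*$. For every $r>0$, all sufficiently close states can be steered to the equilibrium, and reached from it, with $|\mu-\mu^*|\le r$ [10, Section 3.7].

**(F4)** An equilibrium of a smooth vector field has a local unstable manifold, tangent to the sum of the generalized eigenspaces with positive real part. Solutions on it tend to the equilibrium as $t\to-\infty$ [11].

### 2.2 Problem formulation

The agents are

$$
\dot z_i=F_i(z_i,x_i),\qquad \dot x_{ij}=x_{i(j+1)}\ \ (j<n),\qquad \dot x_{in}=u_i+g_i(z_i,x_i),\qquad y_i=x_{i1},\tag{1}
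$$

for $i=1,\dots,N$. The functions $F_i,g_i$ are smooth and known. The state $x_i\in\mathbb R^n$ is measured, and $z_i$ is not. The prescribed behavior is

$$
\dot w=Sw+dv,\qquad y_r=w_1,\tag{2}
$$

where $S$ is an $n\times n$ companion matrix and $d=\mathrm{col}(0,\dots,0,1)$. Thus the relative-degree assumption of [1] holds with equality.

To measure the size of a behavior, fix $\kappa$ such that $S_0=S+d\kappa^{\mathrm T}$ is Hurwitz, and write $\sigma^{\mathrm T}$ for the last row of $S_0$. With $\nu=v-\kappa^{\mathrm T}w$, the leader becomes $\dot w=S_0w+d\nu$. The inputs of *level* $l>0$ form the set

$$
\mathcal V_l=\{\nu:[0,\infty)\to[-l,l]\ \text{continuous}\},
$$

a complete metric space under locally uniform convergence. Such inputs give bounded $w$ and $v$. Conversely, every behavior with bounded $w$ and bounded continuous $v$ has some level. If $S$ is Hurwitz, one may take $\kappa=0$ and recover the bound $|v|\le l$ of [1].

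As in [1], the controllers have the form

$$
u_i=\alpha_i+\beta_iv,\qquad \dot x_i^c=\zeta_i+\gamma_iv,\qquad x_i^c\in\mathbb R^{n_i^c}.\tag{3}
$$

The coefficients are functions of $x_i,x_i^c$, of the neighbors' variables $x_j,x_j^c$, and of $w$ when it is available. A weight $a_{ij}>0$ means that agent $i$ reads node $j$, and node $0$ is the leader.

**Assumption 1.** The leader has a path to every follower, and the weights between followers are symmetric.

The follower block $H$ of the graph Laplacian is then positive definite [1]. Let $\lambda_N$ be its least eigenvalue.

**Assumption 2.** Each system $\dot z_i=F_i(z_i,x_i)$ is ISS. That is, $|z_i(t)|\le\beta_0(|z_i(0)|,t)+\gamma_0(\sup_{[0,t]}|x_i|)$ for some $\beta_0\in\mathcal{KL}$ and $\gamma_0\in\mathcal K$.

The coordination problem at level $l$ is the following. *Find controllers (3) with locally Lipschitz coefficients such that, for every initial state and every $\nu\in\mathcal V_l$, the closed-loop state is bounded on $[0,\infty)$ and $e_i=y_i-y_r\to0$ for all $i$.*

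**Remark 1.** Boundedness is not written into the formulation of [1], but the law of [1, Theorem 2] provides it. If it is omitted, a gain that grows forever becomes admissible; see Remark 5.

From now on we drop the index $i$ when discussing one agent. Put $\mu=u+g(z,x)-\sigma^{\mathrm T}x$. Then (1) reads

$$
\dot z=F(z,x),\qquad \dot x=S_0x+d\mu.\tag{4}
$$

A solution of (4) has *level* $l'$ if $\mu$ is measurable and $|\mu|\le l'$. All our conditions concern (4) and $g$ alone.

## 3 Obstruction to Cooperative Model Matching

We say that an agent has a *hidden splitting at level $l'$* if there are a point $P^*$ and two solutions $(z,x)$, $(z',x)$ of (4) on $(-\infty,0]$, of level $l'$ and with the same $x$, such that:

- **(H1)** Every state in some neighborhood of the origin can be steered to $P^*$ with $|\mu|\le l'$.
- **(H2)** Both solutions tend to $P^*$ along a common sequence $t_j\to-\infty$.
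- **(H3)** The identity $g(z,x)=g(z',x)$ holds for $t\le0$. It fails at some positive time for some continuation of the input with $|\mu|\le l'$.

**Theorem 1.** *Suppose that one agent satisfies Assumption 2 and has a hidden splitting at a level $l'<l$. Take any controllers (3) with locally Lipschitz coefficients, even ones that read $w$ and all $x_j,x_j^c$. Then the pairs of initial state and input $\nu\in\mathcal V_l$ for which the closed loop is bounded and this agent's error tends to zero form a meager set. In particular, the problem at level $l$ is unsolvable.*

Let $(z,x)$ be the state of this agent. Collect the states of all controllers and all other agents in a vector $\xi$, and put $X=(z,x,\xi,w)$. The closed loop has the form in (F1). The equation for $\xi$ and the control $u$ do not involve $z$. Since $u$ is affine in $v$,

$$
\mu=a_0(X)+a_1(X)\nu\tag{5}
$$

with $a_0,a_1$ locally Lipschitz. Let $\mathcal S$ be the set of pairs described in the theorem.

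**Lemma 1.** *If $\mathcal S$ is not meager, there is $R>0$ with the following property. For every $\epsilon>0$ there is a nonempty open set $V_\epsilon\subset\{|X|\le R\}$, forward invariant under all measurable inputs with $|\nu|\le l$, on which*

$$
|x-w|\le\epsilon,\qquad |a_0(X)|\le\epsilon,\qquad |a_1(X)-1|\le\epsilon.\tag{6}
$$

**Proof.** For positive integers $R,T$ and $r>0$, let $\mathcal C(R,T,r)$ consist of the pairs whose solution satisfies $|X(t)|\le R$ for $t\ge0$ and $|e(t)|\le r$ for $t\ge T$. This set is closed by (F1). For any positive numbers $r_R$, the sets $\mathcal C(R,T,r_R)$ cover $\mathcal S$. Hence there is one $R$ such that, for every $r>0$, some $\mathcal C(R,T,r)$ has interior points.

Fix this $R$ and some $r\le1$. There are then a nonempty open set $U$, an input $\nu^0$ and a time $T'\ge T$ such that $\mathcal C(R,T,r)$ contains every pair with $X(0)\in U$ and $\nu=\nu^0$ on $[0,T']$. Let $U'$ be the image of $U$ at time $T'$.

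Every measurable input with values in $[-l,l]$ is an $L^1_{\rm loc}$ limit of elements of $\mathcal V_l$ that start at the value $\nu^0(T')$. By (F1), all solutions from $U'$ under such inputs therefore satisfy $|X|\le R$ and $|e|\le r$ forever. Let $V$ be the set of states that they visit. It is forward invariant, and it is open because it is a union of flow images of $U'$.

Start at any point of $V$ and apply either constant input $\nu=\pm l$. Then

$$
e^{(j)}=x_{j+1}-w_{j+1}\ \ (j<n),\qquad e^{(n)}=\sigma^{\mathrm T}(x-w)+a_0\pm l(a_1-1).
$$

The last function is Lipschitz in time, with a constant independent of $r$. By (F2), all these quantities are $O(r^{1/(n+1)})$, uniformly on $V$. Using both signs and taking $r$ small gives (6). ∎

The next lemma shows that on $V_\epsilon$ the leader's input controls the agent exactly.

**Lemma 2.** *Let $\epsilon\le1/2$ and $(l'+\epsilon)/(1-\epsilon)\le l$. For every initial state in $V_\epsilon$ and every measurable $\mu$ with $|\mu|\le l'$, some measurable input with $|\nu|\le l$ makes $(z,x)$ solve (4) with this $\mu$.*

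**Proof.** Let $\mathrm{sat}_l$ be the projection onto $[-l,l]$. Close the loop with

$$
\nu=\mathrm{sat}_l\left(\frac{\mu(t)-a_0(X)}{\max\{a_1(X),1/2\}}\right).
$$

The resulting equation is measurable in $t$ and locally Lipschitz in $X$. Its solution corresponds to an input with $|\nu|\le l$, so it remains in $V_\epsilon$. There the maximum and the saturation have no effect, by (6). The claim follows from (5). ∎

**Proof of Theorem 1.** Suppose that $\mathcal S$ is not meager, and let $\epsilon$ be as in Lemma 2.

**Step 1: reaching $P^*$.** Start in $V_\epsilon$ and impose $\mu=0$. Then $x\to0$, and $z\to0$ by Assumption 2. By (H1) and Lemma 2, we can next steer $(z,x)$ exactly to $P^*$. Thus $V_\epsilon$ contains a point $(P^*,\xi^*,w^*)$.

**Step 2: splitting without being seen.** Since $V_\epsilon$ is open, (H2) shows that for large $j$ it contains both

$$
(z(t_j),x(t_j),\xi^*,w^*)\quad\text{and}\quad(z'(t_j),x(t_j),\xi^*,w^*).
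$$

Apply Lemma 2 to the first point, with the input $\mu$ of the splitting on $[t_j,0]$. This gives an input $\nu$ and a closed-loop solution $(z,x,\xi,w)$.

The variable $z$ affects the equations for $(x,\xi,w)$ only through $g(z,x)$. By (H3), $(z',x,\xi,w)$ is therefore the solution from the second point under the same $\nu$. Consequently $V_\epsilon$ contains two states

$$
(z(0),x(0),\xi_\epsilon,w_\epsilon),\qquad (z'(0),x(0),\xi_\epsilon,w_\epsilon).
$$

**Step 3: passing to exact matching.** The radius $R$ does not depend on $\epsilon$. We may thus let $\epsilon\to0$ along a sequence for which $(\xi_\epsilon,w_\epsilon)$ converges. By (F1) and (6), the solutions from both limiting states satisfy $x\equiv w$ under every measurable input with $|\nu|\le l$.

Take for $\nu$ the continuation in (H3). The two solutions have the same $w$, hence the same $x$, and $\mu=\nu$. Uniqueness for the $\xi$-equation gives the same $\xi$, hence the same $u$. Therefore

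$$
g(z,x)=\dot x_n-u=g(z',x)
$$

almost everywhere on $[0,\infty)$, and everywhere by continuity. This contradicts (H3). ∎

**Remark 2.** No nonempty open set of initial states gives success for all inputs of level $l$, so local and semiglobal designs are excluded too. Probing generators are covered because their states belong to $\xi$. The relative degrees of the other agents play no role. The theorem makes no claim about controllers that rely on one exact initial value. The first part of Lemma 1 is an analogue of the locking-sequence argument in inductive inference [12].

## 4 Detectable Extension and the Critical Level

We now exclude hidden instability at the variational level. An agent is *detectable at level $l'$* if the origin has a compact neighborhood $Q$, forward invariant for the solutions of (4) of level $l'$, with the following property.

**(D)** Along every solution of level $l'$ that lies in $Q$ on $(-\infty,0]$, the only bounded solution of

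$$
\dot\delta=F_z(z,x)\delta,\qquad g_z(z,x)\delta=0\qquad(t\le0)
$$

is $\delta=0$.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that each agent is detectable at some level $l'>l$. Then the problem at level $l$ is solvable by controllers (3) with smooth coefficients.*

The design uses a deterministic extended Kalman filter (cf. [13]), which converges only locally. To reach its basin, the agent occasionally ignores the leader and waits near the origin. These pauses are triggered by accumulated error, in the spirit of the monotone search variables of universal adaptive control [14]. Boundedness comes from gain assignment as in [15].

Put

$$
A(z,x)=\begin{pmatrix}F_z&0\\ g_z&0\end{pmatrix},\qquad C=(0,\dots,0,1),\qquad \hat A=A(\hat z,x).
$$

**Lemma 3.** *Under (D) there is $c_0\ge1$ with the following property. Let $(z,x)$ be a solution of level $l'$ in $Q$ on $[0,T]$, and let $\hat z$ be continuous with $|\hat z-z|\le1/c_0$. Then every $C^1$ function $\delta$ satisfies*

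$$
|\delta(T)|^2\le c_0\Big(|\delta(0)|^2+\int_0^T\big(|\dot\delta-\hat A\delta|^2+|C\delta|^2\big)\,dt\Big).\tag{7}
$$

**Proof.** Otherwise there is a counterexample with $c_0=j$ for every $j$. Shorten its interval and rescale so that $|\delta_j(T_j)|=\max|\delta_j|=1$. The bracket in (7) is then less than $1/j$. The matrices $\hat A_j$ are uniformly bounded, so Gronwall's inequality forces $T_j\to\infty$.

Shift the intervals to end at $0$. The functions $z_j,x_j,\delta_j$ are bounded and equicontinuous. Along a subsequence they converge locally uniformly, and the inputs $\mu_j$ converge weak-$*$. The limit is a solution of level $l'$ in $Q$ on $(-\infty,0]$, together with a bounded $\delta$ such that

$$
\dot\delta=A\delta,\qquad C\delta=0,\qquad |\delta(0)|=1.
$$

The last component of $\delta$ vanishes identically, so the remaining components contradict (D). ∎

The filter has state $\theta=(\hat z,\hat x_n,\Pi)$, with $\Pi$ symmetric. For $\Pi>0$ it is defined by

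$$
\begin{aligned}
\frac{d}{dt}\begin{pmatrix}\hat z\\ \hat x_n\end{pmatrix}&=\begin{pmatrix}F(\hat z,x)\\ u+g(\hat z,x)\end{pmatrix}+\Pi^{-1}C^{\mathrm T}(x_n-\hat x_n),\\
\dot\Pi&=C^{\mathrm T}C-\Pi^2-\Pi\hat A-\hat A^{\mathrm T}\Pi.
\end{aligned}\tag{8}
$$

We abbreviate this to $\dot\theta=\Theta(\theta,x,u)$ and write $E=\mathrm{col}(z-\hat z,\,x_n-\hat x_n)$.

**Lemma 4.** *Under (D) there are a compact set $\Omega\subset\{\Pi>0\}$ and constants $c_1,\lambda,r_1>0$ such that the following holds. Along any solution of level $l'$ in $Q$, if $|E(0)|\le r_1$ and $\|\Pi(0)-I\|\le1/2$, then the solution of (8) remains in $\Omega$ and*

$$
|E(t)|\le c_1e^{-\lambda t}|E(0)|.
$$

**Proof.** Let $r_2\le1/c_0$, to be fixed below. Work on the maximal interval on which $\Pi>0$ and $|E|<r_2$. Along any solution of $\dot\delta=(\hat A+\Pi)\delta$,

$$
\frac{d}{dt}\,\delta^{\mathrm T}\Pi\delta=|\Pi\delta|^2+|C\delta|^2=|\dot\delta-\hat A\delta|^2+|C\delta|^2.
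$$

The final value of $\delta$ is arbitrary, so (7) gives $\Pi\ge mI$ with $m=1/(2c_0)$.

Let $\bar a$ bound $\|A\|$ within distance $1$ of $Q$. The largest eigenvalue $\pi$ of $\Pi$ has upper right derivative at most $1-\pi^2+2\bar a\pi$. Hence $\Pi\le MI$ with $M=2\bar a+2$.

By Taylor's formula, $\dot E=(\hat A-\Pi^{-1}C^{\mathrm T}C)E+E'$ with $|E'|\le c|E|^2$. Choose $r_2$ so that $4cr_2\le m$. Then $W=E^{\mathrm T}\Pi E$ satisfies

$$
\dot W=-|\Pi E|^2-|CE|^2+2E^{\mathrm T}\Pi E'\le-\tfrac12|\Pi E|^2\le-\tfrac m2W.
$$

This proves the estimate with $c_1=\sqrt{M/m}$ and $\lambda=m/4$. With $r_1=r_2/(2c_1)$, these bounds show that the interval cannot end early. Take for $\Omega$ the set of all $\theta$ with $mI\le\Pi\le MI$ and $|E|\le1$ for some $(z,x)\in Q$. ∎

**Proof of Theorem 2.** We first describe the controller. Each agent runs the distributed observer of [16], with the input term added as in [1]:

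$$
\dot\eta_i=S\eta_i+dv-k_0\sum_{j=0}^Na_{ij}(\eta_i-\eta_j),\qquad\eta_0=w,\qquad k_0\lambda_N>\|S\|.
$$

The error matrix $I\otimes S-k_0H\otimes I$ is Hurwitz. Thus $\eta_i$ is bounded, and $\hat\nu=v-\kappa^{\mathrm T}\eta_i$ satisfies $\hat\nu-\nu\to0$. The rest of the design is local to the agent.

Put $\theta_0=(0,0,I)$. Choose a smooth $[0,1]$-valued function $\chi(\theta)$ that equals $1$ near $\Omega$ and has compact support in $\{\Pi>0\}$. Let this support lie in $\{|\theta-\theta_0|<R_0\}$.

Given $T_1>0$ and $0<T_2<1$, choose smooth functions $q,\rho:\mathbb R\to[0,1]$ of period $T_1+5$. On the period $[-2,T_1+3]$ we require

$$
\begin{aligned}
&q=1\ \text{on }[-1,T_1+1],&&q=0\ \text{on }[T_1+2,T_1+3],\\
&\rho=0\ \text{on }[0,T_1],&&\rho=1\ \text{outside }(-T_2,T_1+T_2).
\end{aligned}
$$

The controller has two further states, $\omega\in\mathbb R^n$ and $\tau\in\mathbb R$. Let $\tilde x=x-\omega$, $p_j=\binom{n-1}{j-1}$ and $s=\sum_{j=1}^np_j\tilde x_j$. Define

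$$
\begin{aligned}
u&=-g(\hat z,x)+\sigma^{\mathrm T}\omega+\rho(\tau)\hat\nu-\sum_{j<n}p_j\tilde x_{j+1}-\phi(s),\\
\dot\omega&=S_0\omega+d\rho(\tau)\hat\nu,\\
\dot\theta&=\rho(\tau)\chi(\theta)\Theta(\theta,x,u)-\big(1-\rho(\tau)\chi(\theta)\big)(\theta-\theta_0),\\
\dot\tau&=q(\tau)+s^2.
\end{aligned}\tag{9}
$$

Here $\chi\Theta$ is extended by zero, and $\phi$ is smooth and odd with $\phi'\ge1$. This law is smooth and has the form (3). We shall choose a number $\epsilon\in(0,1]$, then $\phi$, then $T_1$, and finally $T_2$.

With $\Delta=g(z,x)-g(\hat z,x)$, direct calculation gives

$$
\dot s=-\phi(s)+\Delta,\qquad |\mu|\le|\hat\nu|+|\Delta|+|\phi(s)|+c|\tilde x|.\tag{10}
$$

We also have $(\frac d{dt}+1)^{n-1}\tilde x_1=s$ and $\frac d{dt}\phi(s)=\phi'(s)(\Delta-\phi(s))$. Hence, for $t\ge t'$,

$$
\begin{aligned}
|\tilde x(t)|&\le ce^{-(t-t')/2}|\tilde x(t')|+c\sup_{[t',t]}|s|,\\
|\phi(s(t))|&\le e^{-(t-t')}|\phi(s(t'))|+\sup_{[t',t]}|\Delta|.
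\end{aligned}\tag{11}
$$

The constant $c$ depends only on $n$ and $\sigma$.

**Step 1: all states except possibly $\tau$ are bounded.** The state $\omega$ is bounded, with an ultimate bound depending only on $S_0$ and $l$. The state $\theta$ is bounded and eventually satisfies $|\theta-\theta_0|\le R_0$.

By (11) and Assumption 2, there is therefore a continuous nondecreasing function $\Gamma$ such that

$$
|\Delta(t)|\le\max\Big\{c_X,\ \Gamma\big(\sup_{[0,t]}|s|\big)\Big\},\qquad \limsup_{t\to\infty}|\Delta|\le\Gamma\big(\limsup_{t\to\infty}|s|\big).
$$

The second inequality applies when $s$ is bounded. The constant $c_X$ depends on the initial state, whereas $\Gamma$ is independent of the initial state and of $\epsilon,\phi,T_1,T_2$.

Choose $\phi$ with $\phi(r)>\Gamma(r)$ for all $r\ge\epsilon$. By (10), $|s|$ cannot reach a new maximum $r\ge\epsilon$ with $\phi(r)>c_X$. Thus $s,x,z$ are bounded and the solution exists for all time. Moreover, $\bar s=\limsup|s|$ satisfies $\phi(\bar s)\le\limsup|\Delta|\le\Gamma(\bar s)$, so $\bar s<\epsilon$. After some time we therefore have

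$$
|s|\le\epsilon,\qquad|\hat\nu|\le\tfrac12(l+l'),\qquad(z,x,\omega,\theta)\in K,\tag{12}
$$

where $K$ is a compact set independent of the solution and of $\epsilon,\phi,T_1,T_2$.

**Step 2: a late pause resets the agent.** In this step and the next, $o(1)$ denotes a bound that depends only on $\epsilon$ and the fixed data and tends to zero with $\epsilon$.

Suppose that the nondecreasing variable $\tau$ is unbounded. It then crosses a translate of $[0,T_1+T_2]$ after (12) has begun to hold. By periodicity we may take this interval itself. During the crossing $1\le\dot\tau\le2$, so $\rho=0$ for a time of at least $T_1/2$.

In this pause, $\omega$ and $\theta-\theta_0$ decay exponentially. By (11), (12) and Assumption 2, if $T_1$ is large then $z,x,\omega$ and $\theta-\theta_0$ are $o(1)$ throughout the last $T_1/4$ time units of the pause. The same is then true of $\Delta$. Increase $T_1$ so that $e^{-T_1/4}\phi(1)\le\epsilon$. By (11), at the end of the pause,

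$$
|z|+|x|+|\omega|+|\theta-\theta_0|+|\phi(s)|=o(1).\tag{13}
$$

The time $t_0$ at which $\tau=T_1+T_2$ comes at most $T_2$ later. Under (12), the derivatives of the variables in (13) have bounds independent of $T_1,T_2$. For small $T_2$, (13) therefore also holds at $t_0$.

**Step 3: there is no further pause.** Let $[t_0,t_1)$ be the maximal interval on which $\tau<T_1+3$, $|\mu|<l'$, and $\theta$ lies in the interior of $\{\chi=1\}$. For small $\epsilon$ it is nonempty, by (10), (12) and (13).

On this interval $\rho\chi=1$, so $\theta$ obeys (8). Also $(z,x)$ starts in $Q$ and remains there. Lemma 4 gives

$$
\theta(t)\in\Omega,\qquad|\Delta(t)|\le o(1)\,e^{-\lambda(t-t_0)}.
$$

By (11) and $|s|\le|\phi(s)|$, both $\phi(s)$ and $\tilde x$ are $o(1)$. Hence $|\mu|\le\frac12(l+l')+o(1)$. Furthermore $\frac d{dt}s^2\le-s^2+\Delta^2$, so $\int_{t_0}^{t_1}s^2\,dt=o(1)$. Since $q=0$ on $[T_1+2,T_1+3]$, it follows that $\tau\le T_1+2+o(1)$.

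For small $\epsilon$, all three conditions defining $t_1$ thus hold with a positive margin. So $t_1=\infty$, which contradicts the unboundedness of $\tau$.

**Step 4: convergence.** The variable $\tau$ has a finite limit $\tau_\infty$. Hence $q(\tau_\infty)=0$, and $\rho(\tau)=1$ for all large $t$. It follows that $\omega-w\to0$. Also $s\in L^2$ and $\dot s$ is bounded, so $s\to0$ by Barbalat's lemma. Now (11) gives $x-\omega\to0$, and therefore $e\to0$. ∎

**Remark 3.** Suppose that $F=A^0z+f(x)$ with $A^0$ Hurwitz. After a shift of $z$, Assumption 2 holds. Property (D) holds at every level, with $Q$ the closure of the set reachable from the unit ball. Theorem 2 thus covers the agents of [1] that have relative degree $n$, for every smooth $g$. Unlike the laws in [1], the controller (9) depends on $l$, and we claim no uniform rate for it.

For scalar zero dynamics, Theorems 1 and 2 meet. Suppose that $z\in\mathbb R$ and that $F$ and $g_z$ depend on $x$ only through $y=x_1$. Call $(z^*,y^*)$ a *blind equilibrium* if $F=g_z=0$ there, and call it *unstable* if also $F_z>0$. It corresponds to the equilibrium $P^*=(z^*,y^*,0,\dots,0)$ of (4), with input $\mu^*=-\sigma_1y^*$.

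**Assumption 3.** Each agent has this scalar form and satisfies $F_y(0,0)\ne0$. At each of its blind equilibria, $F_zF_yg_{zy}\ne0$.

Let $Q_l$ be the closure of the set reachable from the origin in (4) with $|\mu|\le l$. With $\inf\emptyset=\infty$, define the *critical level* of agent $i$ by

$$
l_i^*=\inf\{\,l>0:\ P^*\in Q_l\ \text{and}\ |\mu^*|\le l\ \text{for some unstable blind equilibrium}\,\}.\tag{14}
$$

**Theorem 3.** *Under Assumptions 1–3, the number $l^*=\min_il_i^*$ lies in $(0,\infty]$. For $l<l^*$, the problem at level $l$ is solvable with smooth coefficients. For $l>l^*$, it is unsolvable, and the conclusion of Theorem 1 holds.*

**Proof.** By Assumption 2, each $Q_l$ is compact and shrinks to the origin as $l\to0$. If $l_i^*=0$, the origin would be a blind equilibrium with $F_z\ge0$. Assumption 3 would then give $F_z(0,0)>0$, contrary to Assumption 2. So $l^*>0$.

At any equilibrium with $F_y\ne0$, the linearization of (4) is controllable through the chain $\mu\to x_n\to\dots\to x_1\to z$. Thus (F3) applies at the origin and at every blind equilibrium.

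**Step 1: the case $l>l^*$.** Choose $l^*<l''<l'<l$. Some agent has an unstable blind equilibrium with $P^*\in Q_{l''}$ and $|\mu^*|\le l''$. A state near the origin can be steered to the origin, then close to $P^*$, and then to $P^*$, always with $|\mu|\le l'$. This is (H1).

Write $g(z,x)-g(z',x)=(z-z')G(z,z',y)$, where

$$
G(z,z',y)=\int_0^1g_z\big(z'+r(z-z'),y\big)\,dr.
$$

At $(z^*,z^*,y^*)$ we have $G=0$ and $G_y\ne0$. Locally, the equation $G=0$ therefore has a unique smooth solution $y=\psi(z,z')$, and $\psi$ is symmetric. Consider

$$
\dot z=F(z,\psi(z,z')),\qquad\dot z'=F(z',\psi(z,z')).\tag{15}
$$

By symmetry, $(1,-1)$ is an eigenvector of the linearization at $(z^*,z^*)$, with eigenvalue $F_z>0$. By (F4), some solution off the invariant diagonal tends to $(z^*,z^*)$ as $t\to-\infty$.

Along this solution put $y=\psi(z,z')$, $x=(y,\dot y,\dots,y^{(n-1)})$ and $\mu=y^{(n)}-\sigma^{\mathrm T}x$. Each derivative of $y$ is a smooth function of $(z,z')$ that vanishes at the equilibrium. Hence (H2) holds and $\mu\to\mu^*$. After a time shift, $|\mu|\le l'$ for $t\le0$.

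The identity in (H3) holds for $t\le0$ by construction. Suppose that it persisted under both continuations $\mu=\pm l'$. Since $z\ne z'$, we would have $y=\psi(z,z')$ for small $t>0$, and both continuations would solve (15). They would then have the same $y$, which is impossible for different inputs $\mu$. Thus (H3) holds, and Theorem 1 applies.

**Step 2: the case $l<l^*$.** Choose $l<l'<l^*$ and fix an agent. The compact set $Q=Q_{l'}$ is forward invariant, and it is a neighborhood of the origin by (F3).

Suppose that (D) fails. A nonzero scalar solution $\delta$ never vanishes, so $g_z(z,y)=0$ for all $t\le0$. We claim that $(z,y)$ tends to a blind equilibrium as $t\to-\infty$.

If $F(z,y)=0$ at some time, the solution is at a blind equilibrium. Near that point, the set $\{g_z=0\}$ is a smooth graph over $z$, so $z$ obeys a smooth autonomous scalar equation. By uniqueness, $(z,y)$ is constant.

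Otherwise $z$ is monotone and has a limit $z^*$ as $t\to-\infty$. Barbalat's lemma gives $F(z,y)\to0$. The limit points of $y$ form an interval, and each of them forms a blind equilibrium with $z^*$. Since $g_{zy}\ne0$ there, the interval is a single point $y^*$. This proves the claim.

By (F2), $(z,x)$ tends to the corresponding point $P^*$, so $P^*\in Q_{l'}$. Averaging $\dot x_n=\sigma^{\mathrm T}x+\mu$ over long intervals gives $|\mu^*|\le l'$. Since $l'<l^*$, Assumption 3 forces $F_z(z^*,y^*)<0$. But then

$$
\delta(t)=\delta(0)\exp\Big(-\int_t^0F_z\,dt'\Big)
$$

is unbounded as $t\to-\infty$, a contradiction. Thus (D) holds, and Theorem 2 applies. ∎

## 5 Examples

Let the prescribed behavior be $\dot w=-w+v$ with $|v|\le l$, so that $n=1$ and $\kappa=0$. For a constant $\bar y$, consider the agent

$$
\dot z=y-h(z),\qquad\dot y=u+z\tanh(y-\bar y),\qquad h(z)=2z^3-9z^2+12z.\tag{16}
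$$

Its function $g$ is globally Lipschitz in $z$, as required in [1]. Since $zh(z)\ge\frac{15}8z^2$,

$$
|z(t)|\le e^{-15t/8}|z(0)|+\tfrac8{15}\sup_{[0,t]}|y|.
$$

This is the same kind of estimate that a stable linear system satisfies. Moreover, $z$ is determined by $y,\dot y,u$ whenever $y\ne\bar y$. Nevertheless, we shall show that

$$
l^*=5\quad\text{if }4<\bar y<5,\qquad\qquad l^*=\infty\quad\text{if }\bar y\notin[4,5].\tag{17}
$$

The blind equilibria are given by $y=\bar y=h(z)$, and $F_y=g_{zy}=1$ there. We have $h'(z)=6(z-1)(z-2)$, $h(1)=5$ and $h(2)=4$. Thus Assumption 3 holds when $\bar y\ne4,5$. If $\bar y\notin[4,5]$, there is one blind equilibrium and it has $F_z<0$. This gives the second case of (17).

Now let $4<\bar y<5$. There are three roots $z_-<1<z^*<2<z_+$, and only $z^*$ is unstable. System (4) is

$$
\dot z=y-h(z),\qquad\dot y=-y+\mu.
$$

If $l\le5$, solutions from the origin satisfy $y\le5$ and hence $z\le1$. So $(z^*,\bar y)\notin Q_l$.

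If $l>5$, start at the origin, apply $\mu=l$ on $[0,T]$, and apply $\mu=\bar y$ afterwards. Then $y\to\bar y$. At late times, $z$ can cross a value with $h(z)\ne\bar y$ in only one direction, so it converges to one of the three roots. By comparison, the limit is $z_-$ for $T=0$ and $z_+$ for large $T$. Both of these equilibria are sinks and have open basins. Some intermediate $T$ therefore gives the limit $z^*$. Hence $(z^*,\bar y)\in Q_l$, and $|\mu^*|=\bar y<l$. This proves (17).

For instance, take $\bar y=9/2$. A smooth controller makes (16) match the leader at any given level $l<5$. For $l>5$, no locally Lipschitz law (3) does so with bounded states, in any network containing this agent. The same calculation applies to the polynomial coupling $g=(y-\bar y)z$.

**Remark 4.** The failure survives perturbation. Fix $4<\bar y<5$ and $l>5$. Replace $F,g$ by smooth functions of $(z,y)$ that satisfy Assumption 2 and are sufficiently $C^2$-close to the original ones on a large compact set.

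The Jacobian of $(F,g_z)$ at $(z^*,\bar y)$ is invertible, so a nondegenerate unstable blind equilibrium persists. In the original system, steer the origin to $(z^*,\bar y)$ with $\sup|\mu|<l$. Then append a two-parameter family of small input variations whose endpoint map is a local diffeomorphism. By degree theory, the perturbed endpoint map still covers a fixed neighborhood of $(z^*,\bar y)$. The new equilibrium is therefore reachable, and Step 1 of the proof of Theorem 3 applies.

**Remark 5.** The restrictions on the controller matter. Suppose that (16) reads $w$.

- If $z$ is measured, $u=-y+v-g(z,y)$ solves the problem.
- If discontinuities are allowed, $u=-y+v-2l\,\mathrm{sgn}\,e$ solves it in the Filippov sense.
- If an unbounded state is allowed, $u=-y+v-k^2e$ with $\dot k=1$ gives $e\to0$.

In the last two cases, $\frac d{dt}|e|\le-|e|+|z|$ and $\frac d{dt}|z|\le-\frac{15}8|z|+|e|+|w|$ almost everywhere. Thus $e$ and $z$ are bounded and $\limsup|z|\le8l/7$. The added feedback term then forces $e\to0$.

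## 6 Conclusions

The Hurwitz zero dynamics in [1] cannot be replaced by general ISS zero dynamics if controllers of the form (3) are to be locally Lipschitz and keep all states bounded. For agents with the leader's relative degree, a hidden splitting prevents coordination, while variational detectability permits it. In the nondegenerate scalar case, the boundary is the input level at which an unstable blind equilibrium can be reached and held. We have not settled the critical level itself, the gap between the two conditions for higher-dimensional zero dynamics, or agents whose relative degree is smaller than the leader's.
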